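# Sharp dimension limits for tuning parameter selection in penalized empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Summary.** Zheng and Wu (2020) showed that a generalized information criterion (GIC) with $\log p\ll C_n\ll n^{1/2}$ consistently tunes penalized empirical likelihood in linear regression, in a range of dimensions contained in $p=o(n^{1/2})$. We determine how far the dimension can be increased. Our setting has sub-Gaussian predictors, bounded homoscedastic errors, a fixed true model, and $p\le n^{1-\delta}$. We show that the empirical likelihood estimator has an explicit bias of order $(p/n)^2$, which involves the third, fourth and fifth moments of the errors. Over this class of models, the estimator is equivalent to oracle least squares if and only if $p=o(n^{3/4})$. Every $C_n$ in the above range is consistent if and only if $p^4=O(n^3\log p)$, and some $C_n$ in that range is consistent if and only if $p=o(n^{7/8})$. In an explicit example with $p^4\gg n^3\log p$, the critical penalty is asymptotic to $p^4/n^3$.

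## 1. Introduction

Empirical likelihood (EL) gives likelihood-type inference for linear models without a parametric error distribution (Owen, 1991). Tang and Leng (2010) combined it with the SCAD penalty of Fan and Li (2001) and proved an oracle property for the resulting penalized empirical likelihood (PEL) estimator. Building on Wang et al. (2009) and Fan and Tang (2013), Zheng and Wu (2020) selected its tuning parameter by a GIC that charges $C_n$ for each predictor. They proved consistency for
$$C_n/\log p\to\infty,\qquad C_n/\sqrt n\to0, \tag{1}$$
under assumptions that force $p=o(n^{1/2})$.

Similar restrictions appear throughout the theory of EL with many estimating equations; see Hjort et al. (2009), Chen et al. (2009) and Leng and Tang (2012). Chang et al. (2018) avoided them by penalizing the Lagrange multiplier, which gives a different estimator. For unmodified EL, the best rate we know is due to Shen and Xu (2026). They obtained a normal limit for the likelihood ratio at the true parameter when $p=o\{(n/\log n)^{2/3}\}$. Their result does not concern estimation or selection.

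One might expect estimation and selection to tolerate any $p=o(n)$. A small submodel is fitted with all $p$ estimating equations, but Newey and Smith (2004) showed that the order $1/n$ bias of EL does not grow with the number of equations. We show that this cancellation stops at the next order. There is a bias of order $(p/n)^2$, which can make an irrelevant predictor improve the log likelihood by an amount of order $p^4/n^3$.

For sub-Gaussian predictors, bounded homoscedastic errors and a fixed true model, we compute this bias for all $p\le n^{1-\delta}$. We then derive matching positive and negative results for the GIC. All of them concern global PEL minimizers, with no bound on the size of the candidate models.

Section 2 states the results and outlines the argument. Section 3 gives the examples that make them sharp. The proofs are in the Appendix.

## 2. GIC for penalized empirical likelihood in higher dimensions

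### 2.1. The estimator

We observe $Y_i=\mathbf X_i^T\boldsymbol\beta_0+\epsilon_i$ for $i=1,\dots,n$. Here $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^T,\mathbf 0^T)^T\in\mathbb R^p$ has support $\alpha_0=\{1,\dots,d\}$. Put
$$\ell_c(\boldsymbol\beta)=\inf\Big\{-\sum_i\log w_i:\ w_i>0,\ \sum_iw_i=n,\ \sum_iw_i\mathbf X_i(Y_i-\mathbf X_i^T\boldsymbol\beta)=\mathbf 0\Big\},$$
with $\inf\emptyset=\infty$. The PEL estimator $\hat{\boldsymbol\beta}_\tau$ is any global minimizer of
$$\ell_c(\boldsymbol\beta)+n\sum_jp_\tau(|\beta_j|),$$
where $p_\tau$ is the SCAD penalty with $a=3.7$. This penalty vanishes at zero, is constant on $[a\tau,\infty)$, and satisfies $\tau\min(t,\tau)\le p_\tau(t)\le3\tau^2$.

We write $\hat{\boldsymbol\beta}^\star_\alpha$ for a minimizer of $\ell_c$ among vectors that vanish outside $\alpha$. These minimizers exist when the design has full column rank. Indeed, each sublevel set of $\ell_c$ is then the image of a compact set of weights under the weighted least squares map.

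### 2.2. The selector

Let $\alpha_\tau$ be the support of $\hat{\boldsymbol\beta}_\tau$. The criterion of Zheng and Wu (2020) is
$$\mathrm{GIC}(\tau)=2\ell_c(\hat{\boldsymbol\beta}_\tau)+C_n|\alpha_\tau|,\qquad\tau>0.$$
We call it *consistent* if, with probability tending to 1, its minimum is attained and every minimizer $\hat\tau$ has $\alpha_{\hat\tau}=\alpha_0$. We say that it *fails* if, with probability tending to 1, no minimizer has $\alpha_{\hat\tau}=\alpha_0$.

### 2.3. Theoretical properties

Fix constants $\sigma>0$, $K\ge1$ and $\delta>0$. Put $\boldsymbol\Sigma=\mathrm E(\mathbf X_i\mathbf X_i^T)$, $\mathbf Z_i=\boldsymbol\Sigma^{-1/2}\mathbf X_i$, $e_i=\epsilon_i/\sigma$ and $\kappa=p/n$. We assume the following.

(A1) The pairs $(\mathbf X_i,\epsilon_i)$ are i.i.d., with $\mathrm E(e_i\mid\mathbf X_i)=0$, $\mathrm E(e_i^2\mid\mathbf X_i)=1$ and $|e_i|\le K$.

(A2) The eigenvalues of $\boldsymbol\Sigma$ lie in $[1/K,K]$, and $\mathrm E\exp\{(\mathbf u^T\mathbf Z_i)^2/K^2\}\le2$ for all unit vectors $\mathbf u$.

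(A3) $p\to\infty$ and $p\le n^{1-\delta}$.

(A4) Neither $d\ge1$ nor $\boldsymbol\beta_{10}$ depends on $n$.

Bounded errors and fixed $d$ are restrictions that Zheng and Wu (2020) do not impose. On the other hand, our predictors need not be centred or have a factor structure, and we prove their condition (E5) on underfitted models instead of assuming it. We call the errors *symmetric* if $e_i$ and $-e_i$ have the same conditional law given $\mathbf X_i$.

The bias is described by the vector
$$\mathbf b=\frac1{n^2}\mathrm E\Big[\mathbf Z\big\{(e^3-e^5)\|\mathbf Z\|^4+e^3\,\mathbf Z^T\mathbf B\mathbf Z\big\}\Big],\qquad \mathbf B=\mathrm E\big(e^4\|\mathbf Z\|^2\mathbf Z\mathbf Z^T\big). \tag{2}$$
Hölder's inequality gives $\|\mathbf B\|=O(p)$ and $\|\mathbf b\|=O(\kappa^2)$. Below, $[\cdot]_1$ denotes the first $d$ coordinates of a vector, and $\boldsymbol\Sigma_{11}$ is the corresponding block of $\boldsymbol\Sigma$.

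**Theorem 1:** Assume (A1)–(A4). With probability tending to 1, $\hat{\boldsymbol\beta}^\star_{\alpha_0}$ is unique. It equals $\hat{\boldsymbol\beta}_{\tau_n}$ with probability tending to 1 whenever $\tau_n\to0$ and $\tau_n/\{(\log p/n)^{1/2}+\kappa^2\}\to\infty$. Moreover,
$$[\hat{\boldsymbol\beta}^\star_{\alpha_0}]_1-\boldsymbol\beta_{10}=\boldsymbol\Sigma_{11}^{-1}\Big[\frac1n\sum_i\mathbf X_i\epsilon_i+\sigma\boldsymbol\Sigma^{1/2}\mathbf b\Big]_1+o_p(n^{-1/2}+\kappa^2).$$
For symmetric errors, $\mathbf b=\mathbf 0$ and the remainder is $o_p(n^{-1/2})$.

**Theorem 2:** Assume (A1)–(A4). The GIC is consistent if
$$\frac{C_n}{\log p+p^4/n^3}\to\infty\quad\text{and}\quad\frac{C_n}{n}\to0.$$
For symmetric errors, the term $p^4/n^3$ can be omitted.

The next theorem gives the lower bound. Section 3 exhibits models that satisfy its hypotheses.

**Theorem 3:** Assume (A1)–(A4), $\boldsymbol\Sigma=\mathbf I$ and $p^4/(n^3\log p)\to\infty$. Suppose that $\|\mathbf b-(0,\dots,0,\gamma\kappa^2)^T\|=o(\kappa^2)$ for a constant $\gamma\ne0$.

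(a) If $\limsup C_nn^3/p^4<\gamma^2$, the GIC fails.

(b) If $\liminf C_nn^3/p^4>\gamma^2$ and $C_n=o(n)$, the GIC is consistent.

**Corollary 1:** Fix a sequence $p=p_n$ satisfying (A3). Let $\mathcal M$ be the class of model sequences satisfying (A1), (A2) and (A4) for some $\sigma$ and $K$.

(a) Throughout $\mathcal M$, $\hat{\boldsymbol\beta}^\star_{\alpha_0}$ differs from least squares on $\alpha_0$ by $o_p(n^{-1/2})$ if and only if $p=o(n^{3/4})$.

(b) Every sequence $C_n$ satisfying (1) is consistent throughout $\mathcal M$ if and only if $p^4=O(n^3\log p)$.

(c) Some sequence $C_n$ satisfying (1) is consistent throughout $\mathcal M$ if and only if $p=o(n^{7/8})$.

The argument rests on four lemmas, each of which assumes (A1)–(A4). Change variables to $\mathbf x=\boldsymbol\Sigma^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)/\sigma$, and write $\ell(\mathbf x)=\ell_c(\boldsymbol\beta)$. Let $\mathbf a_j$ be the $j$th column of $\boldsymbol\Sigma^{1/2}$, so that $\partial\ell_c/\partial\beta_j=\mathbf a_j^T\nabla\ell/\sigma$. From now on $\alpha$ is either $\alpha_0$ or $\alpha_0\cup\{p\}$, and
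$$\mathcal B_\alpha=\{\mathbf x\in\operatorname{span}(\mathbf a_j:j\in\alpha):\ \|\mathbf x\|\le\sqrt\kappa\}.$$
The curvature of $\ell$ on this set is the classical one.

**Lemma 1:** We have $\ell(\mathbf 0)=o_p(n)$. With probability tending to 1, $\ell$ is smooth on a neighbourhood of $\mathcal B_\alpha$ in $\mathbb R^p$. Also, $\sup_{\mathcal B_\alpha}\|n^{-1}\nabla^2\ell-\mathbf I\|=o_p(1)$.

The departure from classical theory lies in the score $\mathbf V=-\nabla\ell(\mathbf 0)$.

**Lemma 2:** There is a deterministic vector $\tilde{\mathbf b}$ with $\|\tilde{\mathbf b}-\mathbf b\|=o(\kappa^2+n^{-1/2})$ such that
$$\max_{j\le p}\Big|\mathbf a_j^T\Big(\mathbf V-\sum_ie_i\mathbf Z_i-n\tilde{\mathbf b}\Big)\Big|=o_p(\sqrt n).$$
For symmetric errors, $\tilde{\mathbf b}=\mathbf 0$.

We do not expand $\ell$ over large candidate models. A one-sided inequality, valid in every direction, is enough.

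**Lemma 3:** (a) There are constants $c,c_0>0$ such that, with probability tending to 1,
$$\ell(\mathbf x+\mathbf v)\ge\ell(\mathbf x)+\nabla\ell(\mathbf x)^T\mathbf v+cn\|\mathbf v\|^2$$
for all $\mathbf x\in\mathcal B_\alpha$ and all $\mathbf v\in\mathbb R^p$ with $\|\mathbf v\|\le c_0$.

(b) For every $c_1>0$ there is $c_2>0$ such that $\inf_{\|\mathbf x\|\ge c_1}\ell(\mathbf x)\ge c_2n$ with probability tending to 1.

These inequalities reduce the selection problem to the size of $\hat\zeta_\alpha=n^{-1}\|\nabla\ell_c(\hat{\boldsymbol\beta}^\star_\alpha)\|_\infty$.

**Lemma 4:** Let $\tau_n\to0$. There is a constant $C$ such that the following hold with probability tending to 1.

(a) The estimator $\hat{\boldsymbol\beta}^\star_\alpha$ is unique and corresponds to a point $\hat{\mathbf x}_\alpha\in\mathcal B_\alpha$.

(b) Every $\boldsymbol\beta$ with $k$ nonzero coordinates outside $\alpha$ satisfies $\ell_c(\boldsymbol\beta)\ge\ell_c(\hat{\boldsymbol\beta}^\star_\alpha)-Ckn\hat\zeta_\alpha^2$.

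(c) If $C\hat\zeta_\alpha<\tau_n<C^{-1}\min_{j\in\alpha}|(\hat{\boldsymbol\beta}^\star_\alpha)_j|$, then $\hat{\boldsymbol\beta}_{\tau_n}=\hat{\boldsymbol\beta}^\star_\alpha$.

In the setting of Theorem 3, the lemmas show that EL behaves as if the last coefficient were $\sigma\gamma\kappa^2$. Both $\alpha_0$ and $\alpha_0\cup\{p\}$ then occur on the PEL path. Their values of $2\ell_c$ differ by $\{\gamma^2+o_p(1)\}p^4/n^3$.

## 3. Examples

Let $\mathbf G\sim N_{p-1}(\mathbf 0,\mathbf I)$, let $S$ be a uniform random sign, and let $\epsilon$ have a fixed bounded law with mean 0 and variance 1. Take these three to be independent. Write $\mu_k=\mathrm E\epsilon^k$ and
$$\gamma_0=\mu_3+\mu_3\mu_4-\mu_5 .$$
For instance, the law
$$P(\epsilon=-1)=\tfrac13,\qquad P(\epsilon=0)=\tfrac12,\qquad P(\epsilon=2)=\tfrac16 \tag{3}$$
has $(\mu_3,\mu_4,\mu_5)=(1,3,5)$, so $\gamma_0=-1$.

### 3.1. Example 1

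Let $\mathbf X=(\mathbf G^T,1)^T$, so that the candidates are normal predictors and an intercept. Then $\boldsymbol\Sigma=\mathbf I$, $\mathrm E\|\mathbf Z\|^4=p^2+2p-2$ and $\mathrm E(\mathbf Z^T\mathbf B\mathbf Z)=\operatorname{tr}\mathbf B=\mu_4\mathrm E\|\mathbf Z\|^4$. The first $p-1$ coordinates of (2) vanish by the symmetry of $\mathbf G$. Hence
$$\mathbf b=\big(0,\dots,0,\ \gamma_0(p^2+2p-2)/n^2\big)^T,$$
and Theorem 3 applies with $\gamma=\gamma_0$ whenever $\gamma_0\ne0$.

Under (3), the critical penalty is therefore $p^4/n^3$. Consider the choice $C_n=\log n\,\log\log p$ used in the simulations of Zheng and Wu (2020), and let $p\sim c\,(n^3\log n\log\log n)^{1/4}$. This choice is consistent if $c<1$ and fails if $c>1$.

Multiplying each observation $(\mathbf X_i,Y_i)$ by an independent sign $S_i$ leaves $\ell_c$ unchanged. The new predictor vector has independent centred coordinates. The new errors are i.i.d., with conditional mean 0 and conditional variance 1. This version satisfies conditions (E1), (E2), (E4) and (E6) of Zheng and Wu (2020), and it satisfies (E5) by Lemma 3(b). Thus it meets all of their stated conditions except the dimension condition (E3), although its errors are not independent of its predictors.

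### 3.2. Example 2

The same effect occurs with centred predictors and independent errors. Let $\mathbf X=(\sqrt{1+S}\,\mathbf G^T,S)^T$. Again $\boldsymbol\Sigma=\mathbf I$, and only the last coordinate of $\mathbf b$ can be nonzero. The matrix $\mathbf B$ is diagonal, with first $p-1$ entries $2\mu_4p+O(1)$ and last entry $\mu_4p$. It follows that
$$\mathrm E(S\|\mathbf Z\|^4)=2p^2+O(p),\qquad \mathrm E(S\,\mathbf Z^T\mathbf B\mathbf Z)=2\mu_4p^2+O(p).$$
Theorem 3 applies with $\gamma=2\gamma_0$ whenever $\gamma_0\neq0$.

Neither example combines independent errors with centred predictors having independent coordinates. Theorems 1 and 2 cover that narrower class under (A1)–(A4), but we do not claim that they are sharp there.

## 4. Appendix

### Preliminaries

Norms are Euclidean or operator norms unless marked otherwise. We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if for all $\eta,D>0$ we have $P(\|\xi\|>n^\eta a_n)\le n^{-D}$ for large $n$. Such bounds will be uniform in indices and in deterministic unit vectors. They survive maxima over polynomially many variables. By (A3), $O_\prec(\kappa^c)=o_p(1)$ for every $c>0$.

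Every variable whose expectation we take in the proof of Lemma 2 is bounded by a fixed polynomial in $n$ and $\max_i\|\mathbf Z_i\|$. A bound $\xi\prec a_n$ there therefore also gives $\|\xi\|_{L^k}\prec a_n$ for each fixed $k$.

By (A1) and (A2), $\mathbf Z_i\prec\sqrt p$ and $n^{-1}\sum e_i\mathbf Z_i\prec\sqrt\kappa$. In addition,
$$\mathbf v^T\mathbf Z_i\prec a_n\quad\text{if }\mathbf v\prec a_n\text{ and }\mathbf v\text{ is independent of }\mathbf Z_i. \tag{4}$$

We use the following result (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $\mathbf W_i\in\mathbb R^p$ be i.i.d. and sub-Gaussian, with $\mathrm E\mathbf W_i\mathbf W_i^T=\mathbf I$ and $p\le n$. For $0\le t\le\sqrt n$, with probability at least $1-2\exp(-t^2)$,
$$\Big\|n^{-1}\sum\mathbf W_i\mathbf W_i^T-\mathbf I\Big\|\le C(\sqrt p+t)/\sqrt n,$$
where $C$ depends only on the sub-Gaussian norm. Hence
$$\frac1n\sum_i\mathbf Z_i\mathbf Z_i^T-\mathbf I\prec\sqrt\kappa,\qquad \frac1n\sum_ie_i^2\mathbf Z_i\mathbf Z_i^T-\mathbf I\prec\sqrt\kappa. \tag{5}$$
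The same bounds hold with one observation removed. They imply that $\sum_ic_i\mathbf Z_i\prec na_n$ for any random scalars with $\max_i|c_i|\prec a_n$.

Put $e_i(\mathbf x)=e_i-\mathbf Z_i^T\mathbf x$. The EL constraint becomes $\sum w_ie_i(\mathbf x)\mathbf Z_i=\mathbf 0$. Suppose that all the numbers $y_i=1+e_i(\mathbf x)\mathbf Z_i^T\boldsymbol\theta$ are positive. Feasible weights satisfy $\sum w_iy_i=n$, so Jensen's inequality gives
$$\ell(\mathbf x)\ge G(\mathbf x,\boldsymbol\theta):=\sum_i\log\{1+e_i(\mathbf x)\mathbf Z_i^T\boldsymbol\theta\}. \tag{6}$$
Equality holds if $\nabla_{\boldsymbol\theta}G=\mathbf 0$, because the weights $1/y_i$ are then feasible.

### Proof of Lemma 1

We modify the logarithm, in the spirit of Owen (2001). We then leave out one observation at a time, as in El Karoui et al. (2013) and Shen and Xu (2026).

Fix a smooth function $f$ with $f(y)=\log(1+y)$ for $|y|\le1/4$, with $1/2\le-f''\le2$, and with $f'''$ bounded. For a deterministic $\mathbf x\in\mathcal B_\alpha$, let
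$$F(\boldsymbol\theta)=\sum_jf\{e_j(\mathbf x)\mathbf Z_j^T\boldsymbol\theta\}.$$
If $\sum e_j(\mathbf x)^2\mathbf Z_j\mathbf Z_j^T\succeq n\mathbf I/2$, then $F$ is $n/4$-strongly concave, and we let $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf x)$ be its maximizer. Otherwise we set $\boldsymbol\lambda=\mathbf 0$. Define $F_{(i)}$ and $\boldsymbol\lambda_{(i)}$ in the same way without observation $i$.

Since $\mathcal B_\alpha$ has bounded dimension, $\max_j\sup_{\mathcal B_\alpha}|\mathbf Z_j^T\mathbf x|\prec\sqrt\kappa$. By (5), uniformly on $\mathcal B_\alpha$,
$$\frac1n\sum_je_j(\mathbf x)^2\mathbf Z_j\mathbf Z_j^T-\mathbf I\prec\sqrt\kappa,\qquad \nabla F(\mathbf 0)\prec n\sqrt\kappa .$$
Strong concavity gives $\boldsymbol\lambda\prec\sqrt\kappa$, and likewise $\boldsymbol\lambda_{(i)}\prec\sqrt\kappa$.

By (4), $\mathbf Z_i^T\boldsymbol\lambda_{(i)}\prec\sqrt\kappa$. Only observation $i$ contributes to $\nabla F(\boldsymbol\lambda_{(i)})$, which is therefore $O_\prec(\sqrt p)$. Consequently
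$$\boldsymbol\lambda-\boldsymbol\lambda_{(i)}\prec\sqrt p/n,\qquad t_i:=\mathbf Z_i^T\boldsymbol\lambda\prec\sqrt\kappa,\qquad \mathbf Z_j^T\boldsymbol\lambda_{(i)}\prec\sqrt\kappa. \tag{7}$$
By strong concavity, the Lipschitz constant of $\mathbf x\mapsto\boldsymbol\lambda(\mathbf x)$ on $\mathcal B_\alpha$ is $O_\prec(n^C)$ for some $C$. A net of polynomial size then gives $\max_i\sup_{\mathcal B_\alpha}|t_i|\prec\sqrt\kappa$.

Thus, with probability tending to 1, $\boldsymbol\lambda(\mathbf x)$ is a stationary point of $G(\mathbf x,\cdot)$ for all $\mathbf x\in\mathcal B_\alpha$. The weights $w_i=\{1+e_i(\mathbf x)t_i\}^{-1}$ are uniformly $1+O_\prec(\sqrt\kappa)$. At these stationary points,
$$G_{\theta\theta}=-\sum w_i^2e_i(\mathbf x)^2\mathbf Z_i\mathbf Z_i^T,\quad G_{x\theta}=-\sum w_i^2\mathbf Z_i\mathbf Z_i^T,\quad G_{xx}=-\sum w_i^2t_i^2\mathbf Z_i\mathbf Z_i^T .$$
The implicit function theorem and the equality case of (6) show that $\ell$ is smooth near $\mathcal B_\alpha$. On $\mathcal B_\alpha$ they give
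$$\nabla\ell=-\sum_iw_it_i\mathbf Z_i,\qquad \nabla^2\ell=G_{xx}-G_{x\theta}G_{\theta\theta}^{-1}G_{\theta x}=n\{\mathbf I+O_\prec(\sqrt\kappa)\}. \tag{8}$$
Finally, $\ell(\mathbf 0)\le\boldsymbol\lambda(\mathbf 0)^T\sum e_i\mathbf Z_i\prec p$. ∎

### Proof of Lemma 2

Take $\mathbf x=\mathbf 0$ in the preceding proof, and put
$$w_i=f'(e_it_i),\qquad q_i=e_iw_i,\qquad \bar{\mathbf U}_{(i)}=\frac1n\sum_{j\ne i}e_j\mathbf Z_j,\qquad \mathbf Q_{(i)}=\{-\nabla^2F_{(i)}(\boldsymbol\lambda_{(i)})\}^{-1}.$$
Set $\mathbf Q_{(i)}=\mathbf I/n$ in the exceptional case of the definition of $\boldsymbol\lambda_{(i)}$. Outside an event of probability smaller than any power of $1/n$,
$$\sum_iq_i\mathbf Z_i=\mathbf 0,\qquad w_i=\frac1{1+e_it_i},\qquad q_i=e_i-e_i^2w_it_i. \tag{9}$$
Fix a unit vector $\mathbf u$ and let $z_i=\mathbf u^T\mathbf Z_i$. By (8) and (9),
$$\mathbf u^T\mathbf V=\sum_ie_iz_i+R,\qquad R=\sum_iz_i(1-e_i^2)w_it_i .$$
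Define $\tilde{\mathbf b}=\mathrm E\{(1-e_1^2)w_1t_1\mathbf Z_1\}$, so that $\mathrm ER=n\mathbf u^T\tilde{\mathbf b}$. Reversing the signs of all the errors reverses $t_1$ and preserves $w_1$. Hence $\tilde{\mathbf b}=\mathbf 0$ for symmetric errors.

We will prove that, uniformly in $\mathbf u$,
$$R-\mathrm ER\prec\sqrt p,\qquad \mathbf u^T(\tilde{\mathbf b}-\mathbf b)\prec\omega:=\kappa^{5/2}+\kappa n^{-1/2}. \tag{10}$$
By (A3) and a union bound over the directions $\mathbf a_j$, this implies the lemma. Note that $\omega\le2\kappa^{3/2}$.

*Step 1: the effect of one observation.* By (5) and (7), $n\mathbf Q_{(i)}-\mathbf I\prec\sqrt\kappa$. The stationarity equation for $\boldsymbol\lambda_{(i)}$, written as in (9), reads $\bar{\mathbf U}_{(i)}=\{\mathbf I+O_\prec(\sqrt\kappa)\}\boldsymbol\lambda_{(i)}$. Hence $\boldsymbol\lambda_{(i)}-\bar{\mathbf U}_{(i)}\prec\kappa$.

For $j\ne i$, (4) gives $\mathbf Z_j^T\mathbf Q_{(i)}\mathbf Z_i\prec\sqrt p/n$. By Taylor's theorem,
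$$\nabla F_{(i)}(\boldsymbol\lambda_{(i)}+q_i\mathbf Q_{(i)}\mathbf Z_i)=-q_i\mathbf Z_i+\sum_{j\ne i}O_\prec(p/n^2)\mathbf Z_j=-q_i\mathbf Z_i+O_\prec(\kappa).$$
On the other hand, $\nabla F_{(i)}(\boldsymbol\lambda)=-q_i\mathbf Z_i$. Strong concavity yields
$$\boldsymbol\lambda=\boldsymbol\lambda_{(i)}+q_i\mathbf Q_{(i)}\mathbf Z_i+O_\prec(\kappa/n). \tag{11}$$

*Step 2: concentration.* Let $\phi_j(t)=z_j(1-e_j^2)\,t\,f'(e_jt)$, and put
$$R_{(i)}=\sum_{j\ne i}\phi_j(\mathbf Z_j^T\boldsymbol\lambda_{(i)}),\qquad \mathbf D_{(i)}=\sum_{j\ne i}\phi_j'(\mathbf Z_j^T\boldsymbol\lambda_{(i)})\mathbf Z_j .$$
Neither depends on observation $i$. By (5) and (7),
$$\mathbf D_{(i)}=\sum_{j\ne i}(1-e_j^2)\mathbf Z_j\mathbf Z_j^T\mathbf u+O_\prec(n\sqrt\kappa)\prec n\sqrt\kappa .$$
Also $\sum_j\{\mathbf Z_j^T(\boldsymbol\lambda-\boldsymbol\lambda_{(i)})\}^2\prec\kappa$. Taylor's theorem, (11) and (4) now give
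$$R-R_{(i)}=\phi_i(t_i)+\mathbf D_{(i)}^T(\boldsymbol\lambda-\boldsymbol\lambda_{(i)})+O_\prec(\kappa)\prec\sqrt\kappa .$$
Let $\mathrm E_i$ denote expectation given the first $i$ observations. The martingale differences $(\mathrm E_i-\mathrm E_{i-1})R=(\mathrm E_i-\mathrm E_{i-1})(R-R_{(i)})$ have $L^k$ norm $O_\prec(\sqrt\kappa)$ for every $k$. Burkholder's inequality gives $\|R-\mathrm ER\|_{L^k}\prec\sqrt{n\kappa}$. Markov's inequality then proves the first part of (10).

*Step 3: expansion at one observation.* We drop the index 1 and write $(\boldsymbol\lambda',\mathbf Q,\bar{\mathbf U})$ for $(\boldsymbol\lambda_{(1)},\mathbf Q_{(1)},\bar{\mathbf U}_{(1)})$. This triple is independent of $(\mathbf Z,e)$. For a deterministic symmetric matrix $\mathbf A$ of bounded norm, put
$$s_A=\mathbf Z^T\mathbf A\boldsymbol\lambda',\quad g_A=\mathbf Z^T\mathbf A\bar{\mathbf U},\quad \rho_A=\mathbf Z^T\mathbf A\mathbf Q\mathbf Z,\quad r_A=\mathbf Z^T\mathbf A\mathbf Z/n .$$
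We omit the subscript when $\mathbf A=\mathbf I$. Step 1 and (4) give
$$s_A,\,g_A\prec\kappa^{1/2},\qquad \rho_A,\,r_A,\,s_A-g_A\prec\kappa,\qquad \rho_A-r_A\prec\kappa^{3/2}, \tag{12}$$
$$\mathbf Z^T\mathbf A\boldsymbol\lambda=s_A+q\rho_A+O_\prec(\omega). \tag{13}$$
In particular, $t=s+e\rho/(1+et)+O_\prec(\omega)$. Iterating this equation gives
$$t=s+e\rho-e^2\rho s+e^3(\rho s^2-\rho^2)+O_\prec(\omega).$$
Substituting into $wt=t-et^2+e^2t^3-e^3t^4+O_\prec(\kappa^{5/2})$, we obtain
$$wt=s-e(s^2-\rho)+e^2(s^3-3\rho s)-e^3(s^4-6\rho s^2+2\rho^2)+O_\prec(\omega). \tag{14}$$

Below, $\chi$ denotes any fixed polynomial in $e$, possibly multiplied by $z$. The vector $n\bar{\mathbf U}$ is a sum of $n-1$ independent centred isotropic sub-Gaussian vectors. Therefore
$$\mathrm E(gg_A\mid\mathbf Z,e)=(1-1/n)r_A,\qquad \mathrm E(g^3g_A\mid\mathbf Z,e)=3rr_A+O_\prec(\kappa^2/n).$$
Together with (12), these identities evaluate the terms of order $\kappa^2$:
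$$\begin{aligned}
\mathrm E\{\chi(s^3-3\rho s)s_A\}&=O_\prec(\omega),\\
\mathrm E\{\chi(3s^2-2\rho)\rho_A\}&=\mathrm E(\chi rr_A)+O_\prec(\omega),\\
\mathrm E\{\chi(s^4-6\rho s^2+2\rho^2)\}&=-\mathrm E(\chi r^2)+O_\prec(\omega).
\end{aligned} \tag{15}$$
They also give $\mathrm E\{ze^3(s^2-\rho)\}\prec\kappa^{3/2}$.

By (9) and exchangeability, $\mathrm E(zq)\prec\omega$. By (9) and (14),
$$\mathrm E(zq)=-\mathbf u^T\mathrm E\boldsymbol\lambda'+\mathrm E\{ze^3(s^2-\rho)\}+O_\prec(\kappa^{3/2}).$$
Since $\mathbf u$ is arbitrary,
$$\mathrm E\boldsymbol\lambda'\prec\kappa^{3/2}. \tag{16}$$

*Step 4: the terms of order $\kappa^{3/2}$.* Let subscripts $1,2,3$ now refer to matrices $\mathbf A_1,\mathbf A_2,\mathbf A_3$ as in Step 3. We claim that
$$\mathrm E(\chi s_1s_2s_3)\prec\omega,\qquad \mathrm E(\chi s_1\rho_2)\prec\omega. \tag{17}$$
A tilde will mean that $(\mathbf Z,e)$ is replaced by an independent copy, with the other observations unchanged. We use the inequality
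$$\kappa p^{3/4}/n=(\kappa^{5/2}\cdot\kappa n^{-1/2})^{1/2}\le\omega .$$

Write $s_k=g_k+\mathbf Z^T\mathbf A_k\boldsymbol\Delta$ with $\boldsymbol\Delta=\boldsymbol\lambda'-\bar{\mathbf U}\prec\kappa$, and expand $s_1s_2s_3$. Terms with at least two factors $\boldsymbol\Delta$ are $O_\prec(\kappa^{5/2})$. For the term with none, $\mathrm E(g_1g_2g_3\mid\mathbf Z,e)\prec p^{3/2}/n^2\le\omega$.

A term with one factor has the form $\mathrm E(\mathbf y^T\mathbf A_3\boldsymbol\Delta)$, where $\mathbf y=\mathrm E(\chi g_1g_2\mathbf Z\mid\bar{\mathbf U})$. We have $\mathrm E\mathbf y\prec\kappa$ and
$$\mathrm E\|\mathbf y-\mathrm E\mathbf y\|^2=\mathrm E\big\{\chi\tilde\chi\,\mathbf Z^T\tilde{\mathbf Z}\,\operatorname{cov}(g_1g_2,\tilde g_1\tilde g_2\mid\mathbf Z,\tilde{\mathbf Z})\big\}.$$
By (4),
$$\mathrm E(g_k\tilde g_l\mid\mathbf Z,\tilde{\mathbf Z})=(n-1)n^{-2}\,\mathbf Z^T\mathbf A_k\mathbf A_l\tilde{\mathbf Z}\prec\sqrt p/n.$$
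The conditional covariance above is the sum of two products of such terms and a fourth cumulant, which is $O_\prec(p^2/n^3)$. It is therefore $O_\prec(p/n^2)$, and so $\mathrm E\|\mathbf y-\mathrm E\mathbf y\|^2\prec p^{3/2}/n^2$. Since $\mathrm E\boldsymbol\Delta=\mathrm E\boldsymbol\lambda'$, (16) and the Cauchy–Schwarz inequality give
$$\mathrm E(\mathbf y^T\mathbf A_3\boldsymbol\Delta)\prec\kappa^{5/2}+\kappa p^{3/4}/n\prec\omega .$$

For the second claim in (17), write
$$s_1\rho_2=s_1r_2+g_1(\rho_2-r_2)+O_\prec(\kappa^{5/2}).$$
By (16), $\mathrm E(\chi r_2s_1)=\mathrm E(\chi r_2\mathbf Z)^T\mathbf A_1\mathrm E\boldsymbol\lambda'\prec\kappa^{5/2}$. The next term contributes $\mathrm E\operatorname{tr}\{\mathbf M\mathbf A_2(\mathbf Q-\mathbf I/n)\}$, where $\mathbf M=\mathrm E(\chi g_1\mathbf Z\mathbf Z^T\mid\bar{\mathbf U})$. In Frobenius norm,
$$\mathrm E\|\mathbf M\|_F^2=\mathrm E\big\{\chi\tilde\chi(\mathbf Z^T\tilde{\mathbf Z})^2\,\mathrm E(g_1\tilde g_1\mid\mathbf Z,\tilde{\mathbf Z})\big\}\prec p^{3/2}/n,\qquad \|\mathbf Q-\mathbf I/n\|_F\prec\sqrt{p\kappa}/n .$$
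The contribution is thus $O_\prec(\kappa p^{3/4}/n)$. This proves (17).

*Step 5: the mean.* By (9) and exchangeability, $\mathrm E(q\mathbf Z^T\mathbf A\boldsymbol\lambda)\prec\omega$. Hence (13) gives
$$\mathrm E(qs_A)+\mathrm E(q^2\rho_A)\prec\omega.$$
From (9) and (14),
$$qs_A=\{e-e^2s+e^3(s^2-\rho)-e^4(s^3-3\rho s)\}s_A+O_\prec(\omega),$$
$$q^2\rho_A=\{e^2-2e^3s+e^4(3s^2-2\rho)\}\rho_A+O_\prec(\omega).$$
Taking expectations and using (A1), (15) and (17), we find
$$\mathrm E\{\boldsymbol\lambda'^T\mathbf A\boldsymbol\lambda'-\operatorname{tr}(\mathbf A\mathbf Q)\}=\mathrm E(e^4rr_A)+O_\prec(\omega). \tag{18}$$

Now multiply (14) by $z(1-e^2)$ and take expectations. The first term vanishes by (A1). The second equals the left side of (18) for $\mathbf A=\mathrm E(ze^3\mathbf Z\mathbf Z^T)$, a matrix of bounded norm. The third is covered by (17), and the fourth by (15). Therefore
$$\mathbf u^T\tilde{\mathbf b}=\mathrm E(e^4rr_A)+\mathrm E\{z(e^3-e^5)r^2\}+O_\prec(\omega).$$
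Finally, $\mathrm E(e^4rr_A)=n^{-2}\operatorname{tr}(\mathbf A\mathbf B)=n^{-2}\mathrm E(ze^3\mathbf Z^T\mathbf B\mathbf Z)$. This proves the second part of (10). ∎

### Proof of Lemma 3

Let $\psi(y)=\min(y^2,L^2)$. By (A2), we can fix $L$ so that $\mathrm E\psi(\mathbf u^T\mathbf Z)\ge39/40$ for all unit vectors $\mathbf u$. Symmetrization and the contraction inequality give
$$\mathrm E\sup_{\|\mathbf u\|=1}\Big|\frac1n\sum_i\psi(\mathbf u^T\mathbf Z_i)-\mathrm E\psi(\mathbf u^T\mathbf Z)\Big|\le8L\sqrt\kappa .$$
Also $y^2I(|y|>2L)\le\frac43\{y^2-\psi(y)\}$. Together with (5), this shows that, with probability tending to 1, every unit vector $\mathbf u$ satisfies
$$\sum_i\psi(\mathbf u^T\mathbf Z_i)\ge\frac n2,\qquad \sum_i(\mathbf u^T\mathbf Z_i)^2I(|\mathbf u^T\mathbf Z_i|>2L)\le\frac n{20}. \tag{19}$$
Put $c_0=K/L$ and $\nu=1/(16K^2)$.

(a) Let $t_i$ and $w_i$ be the quantities at $\mathbf x$ from the proof of Lemma 1. Put
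$$\xi_i=\mathbf Z_i^T\mathbf v,\qquad k_i=w_i\{t_i+\nu e_i(\mathbf x)\},\qquad y_i=\nu w_i\xi_i^2-k_i\xi_i .$$
For the test vector $\boldsymbol\theta=\boldsymbol\lambda(\mathbf x)-\nu\mathbf v$, direct multiplication gives
$$1+e_i(\mathbf x+\mathbf v)\mathbf Z_i^T\boldsymbol\theta=\{1+e_i(\mathbf x)t_i\}(1+y_i).$$
Uniformly in $i$ and $\mathbf x$, we have $w_i=1+o_p(1)$ and $|k_i|\le\nu K+o_p(1)$. With probability tending to 1, it follows that $k_i^2\le\nu/12$ and
$$y_i\ge-k_i^2/(4\nu w_i)\ge-1/2,$$
whatever the value of $\xi_i$. Thus $\boldsymbol\theta$ is admissible in (6).

If $|\xi_i|\le2K$, then $y_i^2\le\nu(w_i^2/2+1/6)\xi_i^2$. The inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, gives
$$\log(1+y_i)\ge-k_i\xi_i+\nu\xi_i^2/4 . \tag{20}$$
If $|\xi_i|>2K$, then $|k_i\xi_i|\le\{\nu/2+o_p(1)\}\xi_i^2$. In this case $y_i\ge0$, and $\log(1+y_i)\ge0\ge-k_i\xi_i-\nu\xi_i^2$.

By stationarity and (8), $-\sum k_i\xi_i=\nabla\ell(\mathbf x)^T\mathbf v$. Summing over $i$, and using (5) and (19), we obtain for $\|\mathbf v\|\le c_0$ that
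$$\ell(\mathbf x+\mathbf v)-\ell(\mathbf x)-\nabla\ell(\mathbf x)^T\mathbf v\ge\frac\nu4\sum\xi_i^2-\frac{5\nu}4\sum\xi_i^2I(|\xi_i|>2K)\ge\frac\nu8n\|\mathbf v\|^2 .$$

(b) We may assume $c_1\le c_0$. Take $\boldsymbol\theta=-\nu\mathbf x$ in (6). Let $\xi_i=\mathbf Z_i^T\mathbf x$, and let $\bar\xi_i$ be $\xi_i$ truncated to $[-2K,2K]$. Then $\xi_i(\xi_i-e_i)\ge\bar\xi_i(\bar\xi_i-e_i)$. The calculation leading to (20), with $w_i=1$ and $k_i=\nu e_i$, gives
$$\ell(\mathbf x)\ge\frac\nu4\sum\bar\xi_i^2-\nu\sum e_i\bar\xi_i .$$
For $\|\mathbf x\|\ge c_1$, (19) gives $\sum\bar\xi_i^2\ge c_1^2n/2$.

To bound the other sum, write
$$\bar\xi_i=\int_0^{2K}\{I(\xi_i>y)-I(\xi_i<-y)\}\,dy.$$
Half-spaces cut out at most $(n+1)^{p+1}$ subsets of the design points. Hoeffding's inequality, applied conditionally on the design, therefore gives
$$\sup_{\mathbf x}\Big|\sum e_i\bar\xi_i\Big|=O_p(\sqrt{np\log n})=o_p(n).\qquad∎$$

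### Proof of Lemma 4

Let $\mathbf P_\alpha$ be the orthogonal projection onto $\operatorname{span}(\mathbf a_j:j\in\alpha)$. Since $|\alpha|$ is bounded, Lemma 2 gives
$$\|\mathbf P_\alpha\mathbf V\|/n=O_p(n^{-1/2}+\|\tilde{\mathbf b}\|)=o_p(\sqrt\kappa).$$
Any restricted minimizer satisfies $\ell(\hat{\mathbf x}_\alpha)\le\ell(\mathbf 0)=o_p(n)$. By Lemma 3(b), $\|\hat{\mathbf x}_\alpha\|\le c_0$ with probability tending to 1. Lemma 3(a), applied at $\mathbf 0$, then yields
$$\|\hat{\mathbf x}_\alpha\|\le\|\mathbf P_\alpha\mathbf V\|/(cn)=O_p(n^{-1/2}+\|\tilde{\mathbf b}\|). \tag{21}$$
Hence $\hat{\mathbf x}_\alpha\in\mathcal B_\alpha$, and $\partial\ell_c/\partial\beta_j$ vanishes there for $j\in\alpha$.

Vectors with $\|\mathbf x\|\ge c_0/2$ have $\ell_c\ge c_2n$. At $\hat{\boldsymbol\beta}^\star_\alpha$, both $\ell_c$ and the penalized objective with parameter $\tau_n$ are $o_p(n)$. Such vectors can therefore be disregarded.

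For every other $\boldsymbol\beta=\hat{\boldsymbol\beta}^\star_\alpha+\mathbf h$, Lemma 3(a) at $\hat{\mathbf x}_\alpha$ gives, with a constant $c'\in(0,1)$,
$$\ell_c(\boldsymbol\beta)-\ell_c(\hat{\boldsymbol\beta}^\star_\alpha)\ge n\sum_{j\in\alpha}c'h_j^2+n\sum_{j\notin\alpha}(c'h_j^2-\hat\zeta_\alpha|h_j|). \tag{22}$$
This proves uniqueness in (a). Each term of the second sum is at least $-\hat\zeta_\alpha^2/(4c')$, which proves (b).

For (c), add the change in the penalty to (22), one coordinate at a time.

* If $j\notin\alpha$ and $h_j\ne0$, then $c'h_j^2-\hat\zeta_\alpha|h_j|+\tau_n\min(|h_j|,\tau_n)>0$, provided that $\hat\zeta_\alpha<c'\tau_n$.
* If $j\in\alpha$ and $C>a$, the penalty can decrease only when $|h_j|\ge(C-a)\tau_n$. It then decreases by at most $3\tau_n^2$, which is less than $c'h_j^2$ for large $C$.

Every $\mathbf h\ne\mathbf 0$ thus increases the penalized objective. ∎

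### Proof of Theorem 1

Integrating the Hessian in Lemma 1 gives, uniformly on $\mathcal B_\alpha$,
$$\nabla\ell(\mathbf x)=-\mathbf V+n\mathbf x+o_p(n\|\mathbf x\|),\qquad \ell(\mathbf x)=\ell(\mathbf 0)-\mathbf V^T\mathbf x+\{\tfrac12+o_p(1)\}n\|\mathbf x\|^2 . \tag{23}$$
The equations $\mathbf a_j^T\nabla\ell(\hat{\mathbf x}_{\alpha_0})=0$ for $j\le d$ become
$$\boldsymbol\Sigma_{11}\big([\hat{\boldsymbol\beta}^\star_{\alpha_0}]_1-\boldsymbol\beta_{10}\big)=\sigma[\boldsymbol\Sigma^{1/2}\mathbf V]_1/n+o_p(\|\hat{\mathbf x}_{\alpha_0}\|).$$
Lemma 2 and (21) now give the expansion, including its version for symmetric errors.

By sub-Gaussianity, $\max_j|\sum_ie_iX_{ij}|=O_p(\sqrt{n\log p})$. Hence Lemma 2, (21) and (23) give
$$\hat\zeta_{\alpha_0}=O_p\{(\log p/n)^{1/2}+\|\tilde{\mathbf b}\|\},\qquad \|\tilde{\mathbf b}\|=O(\kappa^2)+o(n^{-1/2}). \tag{24}$$
The remaining assertions follow from Lemma 4(a) and (c). ∎

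### Proof of Theorem 2

By Theorem 1, $\hat{\boldsymbol\beta}^\star_{\alpha_0}$ lies on the PEL path with probability tending to 1. Its GIC value is $o_p(n)$.

A vector whose support omits an element of $\alpha_0$ has $\|\mathbf x\|$ bounded away from zero. By Lemma 3(b), its GIC value is larger.

Now let the support consist of $\alpha_0$ and $k\ge1$ further indices. By Lemma 4(b), the GIC value exceeds that of $\hat{\boldsymbol\beta}^\star_{\alpha_0}$ by at least
$$k\,(C_n-2Cn\hat\zeta_{\alpha_0}^2).$$
By (24), $n\hat\zeta_{\alpha_0}^2=O_p(\log p+p^4/n^3)$ in general, and $n\hat\zeta_{\alpha_0}^2=O_p(\log p)$ for symmetric errors. The excess is therefore positive for all $k\ge1$, with probability tending to 1. ∎

### Proof of Theorem 3

Let $\alpha=\alpha_0\cup\{p\}$ and $\mathbf x^\circ=(0,\dots,0,\gamma\kappa^2)^T$. Since $(\log p/n)^{1/2}=o(\kappa^2)$, Lemma 2 gives $\|\mathbf V/n-\mathbf x^\circ\|_\infty=o_p(\kappa^2)$. By (21), (23) and the first-order conditions,
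$$\hat{\mathbf x}_{\alpha_0}=o_p(\kappa^2),\qquad \hat{\mathbf x}_\alpha=\mathbf x^\circ+o_p(\kappa^2),\qquad \hat\zeta_\alpha=o_p(\kappa^2),$$
and
$$2\ell_c(\hat{\boldsymbol\beta}^\star_{\alpha_0})-2\ell_c(\hat{\boldsymbol\beta}^\star_\alpha)=\{\gamma^2+o_p(1)\}\,n\kappa^4 . \tag{25}$$

(a) Choose a deterministic $\tau_n=o(\kappa^2)$ such that $\hat\zeta_\alpha=o_p(\tau_n)$. By Lemma 4(c), $\hat{\boldsymbol\beta}_{\tau_n}=\hat{\boldsymbol\beta}^\star_\alpha$ with probability tending to 1. For every $\tau$ with $\alpha_\tau=\alpha_0$, (25) then gives
$$\mathrm{GIC}(\tau)-\mathrm{GIC}(\tau_n)\ge\{\gamma^2+o_p(1)\}n\kappa^4-C_n.$$
The right side does not depend on $\tau$ and is positive with probability tending to 1.

(b) As in the proof of Theorem 2, $\hat{\boldsymbol\beta}^\star_{\alpha_0}$ lies on the path and has a smaller GIC value than every underfitted vector.

Suppose that the support of $\boldsymbol\beta$ consists of $\alpha_0$ and $k\ge1$ further indices. At most $k$ of them lie outside $\alpha$. By Lemma 4(b) and (25), the GIC value of $\boldsymbol\beta$ exceeds that of $\hat{\boldsymbol\beta}^\star_{\alpha_0}$ by at least
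$$kC_n-\{\gamma^2+o_p(1)\}n\kappa^4-2Ckn\hat\zeta_\alpha^2\ \ge\ k\big[C_n-\{\gamma^2+o_p(1)\}n\kappa^4\big].$$
The $o_p(1)$ terms do not depend on $\boldsymbol\beta$. The bound is therefore positive for all such $\boldsymbol\beta$, with probability tending to 1. ∎

### Proof of Corollary 1

The sufficiency statements follow from Theorems 1 and 2. For (c), note that $p=o(n^{7/8})$ is equivalent to $\log p+p^4/n^3=o(\sqrt n)$.

For necessity, we use Example 1 with the law (3). All the preceding proofs remain valid along subsequences.

(a) Move the intercept to the first coordinate, so that it belongs to $\alpha_0$. By Theorem 1, its EL and least squares estimates differ by $-\kappa^2+o_p(\kappa^2+n^{-1/2})$. This is $o_p(n^{-1/2})$ only if $p=o(n^{3/4})$.

(b) If the condition is violated, then $p^4/(n^3\log p)\to\infty$ along a subsequence. There is a sequence $C_n$ satisfying (1) with $C_n=o(p^4/n^3)$ along that subsequence. By Theorem 3(a), it is not consistent.

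(c) If the condition is violated, then $p^4/n^3\ge c\sqrt n$ along a subsequence, for some $c>0$. Theorem 3(a) applies along it to every $C_n=o(\sqrt n)$. ∎
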